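# THE CONSISTENCY AXIOM IS NOT REDUNDANT FOR ANALYTIC BREGMAN FUNCTIONS ON HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb R^n$, the convergence consistency axiom in the Censor–Lent definition of a Bregman function follows from the other axioms. We study how far this extends to functions whose zone is a whole Banach space. It remains true for rational functions and for entire functions of bounded type, with a power-type lower bound for the modulus of total convexity. In $\ell_2$ it fails just beyond these two classes. Every weakly compact subset of $\ell_2$, the closed unit ball for instance, is exactly the set of points at which the axiom fails for some function satisfying all the other axioms. That function can be taken either entire or of the form $p+\sqrt q$, with polynomials $p$ and $q>0$. Here "weakly compact" cannot be replaced by "closed and bounded". At each point of $\ell_2$ where the axiom fails, some Bregman projection is discontinuous.

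*Key words and phrases.* Bregman function, Bregman projection, modulus of total convexity, sequential consistency, analytic function on a Banach space.

## 1. Introduction

Censor and Lent [4] defined Bregman functions on $\mathbb R^n$ by six conditions. Solodov and Svaiter [11] and Butnariu, Byrne and Censor [1] showed that the sixth follows from the others. We consider the shortened definition [1, Definition 1.2] on a real Banach space $X$. The zone is always $X$ itself, so the boundary condition is vacuous. For a differentiable convex function $g$ we write
$$D_g(x,y):=g(x)-g(y)-\langle\nabla g(y),x-y\rangle .$$

**Definition 1.1** We call $g:X\to\mathbb R$ a *reduced Bregman function* if:

(i) $g$ is strictly convex and continuously Fréchet differentiable;

(ii) the sets $R^g_\alpha(x):=\{z\mid D_g(x,z)\le\alpha\}$ are bounded, for all $x\in X$ and $\alpha>0$.

The sixth condition can be examined one point at a time.

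**Definition 1.2** The function $g$ is *consistent at* $y$ if $x^k\to y$ whenever $\{x^k\}$ is bounded, $y^k\to y$ and $D_g(x^k,y^k)\to0$. The *exceptional set* $Z(g)$ consists of the points at which $g$ is not consistent.

The sets $L^g_\alpha(y):=\{z\mid D_g(z,y)\le\alpha\}$ of a reduced Bregman function are always bounded (Lemma 2.1). Such a function therefore satisfies the whole Censor–Lent list if and only if $Z(g)=\emptyset$. For $X=\mathbb R^n$, three conclusions are proved in [1]:

- **(A)** $Z(g)=\emptyset$.
- **(B)** $g$ is *sequentially consistent*: if $\{y^k\}$ is bounded and $D_g(x^k,y^k)\to0$, then $\|x^k-y^k\|\to0$.
- **(C)** $\bigcup_{y\in E}L^g_\alpha(y)$ is bounded whenever $E$ is bounded.

The proofs use compactness, and it is well understood that strict convexity alone does not suffice in infinite dimension. Accordingly, Butnariu and Iusem [2] assume total convexity, which is compared with uniform convexity in [3]. Axioms for normed spaces are studied by Reem, Reich and De Pierro [10], and the boundary condition in $\mathbb R^n$ by Pauwels [8]. For norms, De Bernardi, Preti and Somaglia [5] construct Fréchet smooth, strictly convex examples that are not midpoint locally uniformly rotund.

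Two counterexamples to (A), both of a familiar kind, are easy to write down. On $\ell_2$, add to $\sum 4^{-m}x_m^2$ a $C^\infty$ convex function of quadratic growth that vanishes on a ball. On $c_0$, take $\sum(4^{-m}x_m^2+x_m^{2m})$. The first is not analytic, and the second loses its coercivity when it is moved to $\ell_2$. This leaves the possibility that analyticity replaces compactness in Hilbert space. There is a reason to expect so: an analytic function which is affine on a segment is affine on the whole line, which bounded level sets forbid.

In Section 2 we show that this reasoning does give (A)–(C), in every Banach space, for rational functions and for entire functions of bounded type. Our main result, in Section 3, is that on $\ell_2$ it breaks down once a single square root is allowed, or once "of bounded type" is deleted. The exceptional set can then be any weakly compact set. In particular, an entire reduced Bregman function can violate the axiom at every point of a closed ball and be strongly convex near every point outside it. We know of no earlier analytic example on Hilbert space, even with one exceptional point. Section 4 gives a restriction on exceptional sets and some further examples. Section 5 applies the results to Bregman projections.

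## 2. Where the redundancy persists

**2.1** All polynomials are assumed continuous. A function on $X$ is *rational* if it equals $p/q$, where $p,q$ are polynomials and $q$ has no zeros in $X$. It is *analytic* if, near each point, it extends holomorphically to a ball of the complexification $X_{\mathbb C}$. It is *entire* if it extends holomorphically to all of $X_{\mathbb C}$, and *of bounded type* if this extension is bounded on bounded sets. See [6] for these notions.

The *modulus of total convexity* [2] is
$$\nu_g(y,t):=\inf\{D_g(y+th,y)\mid \|h\|=1\}.$$
We often use the fact that $t\mapsto D_g(y+th,y)$ is nonnegative and nondecreasing on $[0,\infty)$.

**Lemma 2.1** *Let $g$ satisfy Definition 1.1(i).*

*(i) A point $y$ belongs to $Z(g)$ if and only if $\nu_g(y,t)=0$ for some $t>0$.*

*(ii) If $g$ is a reduced Bregman function and $D_g(0,\cdot)$ is bounded on $E$, then $\bigcup_{y\in E}L_\alpha^g(y)$ is bounded.*

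*(iii) If $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$, then $g$ is a reduced Bregman function.*

**Proof.** (i) If $y^k\to y$ and $\{x^k\}$ is bounded, continuity of $\nabla g$ gives $D_g(x^k,y^k)-D_g(x^k,y)\to0$. So we may take $y^k=y$ in Definition 1.2, and the claim follows by monotonicity along rays.

(ii) The function $G:=D_g(\cdot,y)$ is nonnegative and $D_G=D_g$. Since $\langle\nabla G(z/2),z/2\rangle\le G(z)-G(z/2)$, we have
$$D_g(0,z/2)\le G(0)+G(z)=D_g(0,y)+D_g(z,y).$$
Hence the union lies in $2R^g_\beta(0)$ for some $\beta$.

(iii) Fix $x$ and choose $\delta>0$ such that $g(x+u)\le g(x)+1$ for $\|u\|\le\delta$. The inequality
$$g(x+u)\ge g(x)-D_g(x,z)+\langle\nabla g(z),u\rangle$$
shows that $\|\nabla g(z)\|\le(1+\alpha)/\delta$ on $R_\alpha^g(x)$. On this set, therefore, $g(z)\le g(x)+(1+\alpha)\|z-x\|/\delta$, and this bounds $z$. ∎

**2.2** The proof of the next result adapts a standard device from the theory of polynomials on Banach spaces, namely restriction to lines followed by one-variable polynomial inequalities (cf. [6]).

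**Theorem 2.2** *Let $g$ be a reduced Bregman function on a Banach space, and suppose that $g$ is rational or entire of bounded type. For every bounded set $E$ there are $c>0$ and an integer $d$ such that*
$$\nu_g(y,t)\ge ct^d\qquad(y\in E,\ 0\le t\le1).\tag{2.1}$$
*If $g=p/q$ is rational, one may take $d=\deg p$. Moreover, (A), (B) and (C) hold.*

**Proof.** By scaling and the equivalence of norms in finite dimension, there is $C_d$ such that every polynomial $P$ in one variable of degree at most $d$ satisfies, for $0<t\le s$,
$$\max_{[0,2s]}|P|\le C_d(s/t)^d\max_{[0,t]}|P|,\qquad \max_{[0,2s]}|P|\le C_d\max_{[s,2s]}|P|.\tag{2.2}$$
For $y\in X$ and $\|h\|=1$, put $\varphi(s):=D_g(y+sh,y)$.

Let $g=p/q$ and $d=\deg p$, and let $p_1,q_1$ be the restrictions of $p,q$ to the line $y+\mathbb Rh$. Then $\deg p_1\ge\deg q_1+2$. Otherwise $(p_1/q_1)'$ would have the same finite limit at $\pm\infty$, contradicting strict convexity. Thus $q_1$ and $\varphi q_1$ are polynomials of degree at most $d$. If $s'$ maximizes $|q_1|$ on $[s,2s]$, then (2.2) gives
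$$\varphi(s)\le\varphi(s')\le C_d(s/t)^d\,\frac{\max_{[0,t]}|\varphi q_1|}{|q_1(s')|}\le C_d^2(s/t)^d\varphi(t).\tag{2.3}$$
Taking $y=0$ and $t$ small shows that $g$ is bounded on bounded sets.

In both cases of the theorem, then, $g$ is bounded on bounded sets, and by convexity so is $\nabla g$. Lemma 2.1(ii) yields (C). In particular, there is $s\ge1$ such that $\varphi(s)\ge1$ for all $y\in E$ and $\|h\|=1$. In the rational case, (2.1) now follows from (2.3).

In the entire case, the functions $\varphi$ have a common bound $M$ on the complex disc of radius $2s$. Choose $d$ with $M2^{-d}\le\frac12$, and let $P$ be the Taylor polynomial of $\varphi$ of order $d$ at $0$. Cauchy's estimates give $|\varphi(\tau)-P(\tau)|\le\frac12(\tau/s)^{d+1}$ on $[0,s]$. Hence $P(s)\ge\frac12$, and (2.2) gives
$$\varphi(t)=\max_{[0,t]}\varphi\ge\frac{(t/s)^d}{2C_d}-\frac{(t/s)^{d+1}}2 .$$
This proves (2.1) for small $t$, and monotonicity extends it to $t\le1$.

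Finally, $D_g(x,y)\ge c\min\{\|x-y\|,1\}^d$ for $y\in E$. This gives (B), which implies (A). ∎

## 3. Prescribed exceptional sets

**3.1** We now state the main result.

**Theorem 3.1** *For every weakly compact set $F\subset\ell_2$ there are reduced Bregman functions $g_1,g_2$ on $\ell_2$ with*
$$Z(g_1)=Z(g_2)=F$$
*and with the following properties:*

*(i) $g_1=p+\sqrt q$, where $p$ and $q$ are polynomials of degrees at most $4$ and $8$, and $q>0$ on $\ell_2$. In particular, $g_1$ is analytic.*

*(ii) $g_2$ is entire, and $\nabla g_2$ is Lipschitz on bounded subsets of $\ell_2$.*

*Both functions are strongly convex in a neighborhood of each point outside $F$.*

The proof occupies the rest of the section. We first construct a quartic polynomial whose directions of degeneracy vary with the point of $F$. We then make it convex and coercive, in two different ways, without destroying these directions.

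For $F=\emptyset$, take $\|x\|^2+1$. Otherwise we may assume, after a dilation, that $F$ lies in the closed ball of radius $1/4$ about the origin.

**3.2** Let $\{e_m\}_{m\ge1}$ be the standard basis, and define
$$Ke_m:=2^{-m}e_m,\qquad Q(x):=\|Kx\|^2,\qquad V:=\{v\mid\|v\|\le1/2\}.$$
The operator $K$ is compact and injective, and $KF\times KV$ is compact. Choose pairs $(u^m,v^m)\in F\times V$ such that every point of $KF\times KV$ is the limit of a subsequence of $(Ku^m,Kv^m)$. Put
$$\delta_m(x):=Q(x-u^m),\qquad T(x):=\sum_m x_m^2\,\delta_m(x),\qquad H_x(h):=Q(h)+\sum_m\delta_m(x)h_m^2 .$$
Thus $T$ is a nonnegative polynomial of degree four.

**Lemma 3.2** *(i) For all $x$ and $h$,*
$$T''(x)[h,h]\ge\sum_m\delta_m(x)h_m^2-14\|x\|^2Q(h).\tag{3.1}$$

*(ii) If $Ku^m\to Ky$ along a subsequence, then, along that subsequence, $Q(y+te_m)\to Q(y)$ and $T(y+te_m)\to T(y)$ for every real $t$.*

*(iii) Suppose $g\in C^2(\ell_2)$ and $g''(x)[h,h]\ge cH_x(h)$ for some $c>0$ and all $x,h$. Then $g$ is strictly convex, it is strongly convex near each point outside $F$, and $Z(g)\subseteq F$.*

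**Proof.** (i) We have
$$T''(x)[h,h]=\sum_m\Big(2\delta_m(x)h_m^2+8x_mh_m\langle K(x-u^m),Kh\rangle+2x_m^2Q(h)\Big).$$
The middle term is at most $\delta_m(x)h_m^2+16x_m^2Q(h)$ in absolute value.

(ii) The first limit holds because $Ke_m\to0$. For the second, write
$$T(y+te_m)-T(y)=\sum_jy_j^2\big(\delta_j(y+te_m)-\delta_j(y)\big)+(2ty_m+t^2)\,\delta_m(y+te_m).$$
The differences in the sum tend to zero uniformly in $j$, and $\delta_m(y+te_m)\to0$ along the subsequence.

(iii) Strict convexity follows from $Q(h)>0$ for $h\ne0$. Also,
$$H_x(h)\ge\operatorname{dist}(Kx,KF)^2\|h\|^2 .$$
This distance is continuous in $x$ and positive outside $F$. Now apply Lemma 2.1(i). ∎

To prove that a point $y$ belongs to $Z(g)$, it suffices to show that
$$g(y+\tfrac12e_m)\to g(y)\quad\text{along a subsequence},\tag{3.2}$$
because $\langle\nabla g(y),e_m\rangle\to0$.

**3.3** For the algebraic example we use the Hilbert space $\mathbb R\oplus\ell_2$. Define
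$$r(v):=\frac{(1,Kv)}{\|(1,Kv)\|},\qquad b(x):=(1,Kx)-\sum_mx_m^2\,r(v^m),\qquad f(x):=\|x\|^2+\|b(x)\|.$$
The two terms of $f$ are designed so that, in suitable directions, the second decreases by as much as the first increases.

**Lemma 3.3** *The map $b$ has no zeros, and $f$ is convex and analytic. For every $y\in F$ there is a subsequence along which $Ku^m\to Ky$ and $f(y+\frac12e_m)\to f(y)$.*

**Proof.** Put $\alpha_m:=\|(1,Kv^m)\|^{-1}\le1$ and $\sigma(x):=\sum\alpha_mx_m^2$. Then
$$b(x)=\Big(1-\sigma(x),\ K\big(x-\sum_m\alpha_mx_m^2v^m\big)\Big).\tag{3.3}$$
Suppose that $b(x)=0$. The first component gives $\sigma(x)=1$, so $\|x\|\ge1$. The second gives $x=\sum\alpha_mx_m^2v^m$, so $\|x\|\le\frac12$, a contradiction. Hence $\|b\|^2$ is a strictly positive polynomial of degree at most four, and $f$ is analytic. It is convex because
$$f(x)=\sup_{\|w\|\le1}\Big(\langle w,(1,Kx)\rangle+\sum_m\big(1-\langle w,r(v^m)\rangle\big)x_m^2\Big)$$
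and the coefficients of the $x_m^2$ are nonnegative.

Let $y\in F$. Then $\sigma(y)\le1/16$, and the vector
$$v:=\frac{y-\sum_m\alpha_my_m^2v^m}{1-\sigma(y)}$$
has norm at most $\frac{16}{15}(\frac14+\frac1{32})<\frac12$, so it lies in $V$. By (3.3), $b(y)=\|b(y)\|\,r(v)$ and $\|b(y)\|\ge15/16$.

Take a subsequence along which $(Ku^m,Kv^m)\to(Ky,Kv)$. Along it $r(v^m)\to r(v)$, and hence
$$b(y+\tfrac12e_m)=b(y)+(0,\tfrac12Ke_m)-(y_m+\tfrac14)\,r(v^m)\ \longrightarrow\ \big(\|b(y)\|-\tfrac14\big)\,r(v).$$
Since $\|y+\frac12e_m\|^2\to\|y\|^2+\frac14$, the last assertion follows. ∎

**Proof of Theorem 3.1(i).** Set
$$g_1:=4(1+f+Q)^2+T .$$
Then $g_1=p+\sqrt q$, where
$$p=4(1+\|x\|^2+Q)^2+4\|b\|^2+T,\qquad q=64(1+\|x\|^2+Q)^2\|b\|^2 .$$
Since $f$ is convex and $f(x)\ge\|x\|^2$, the second derivative of $4(1+f+Q)^2$ in the direction $h$ is at least $16(1+\|x\|^2)Q(h)$. Together with (3.1), this gives $g_1''(x)[h,h]\ge H_x(h)$, so Lemma 3.2(iii) applies. As $g_1(x)\ge\|x\|^4$, Lemma 2.1(iii) shows that $g_1$ is a reduced Bregman function. Lemmas 3.2(ii) and 3.3 give (3.2) at every $y\in F$. Thus $Z(g_1)=F$. ∎

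**3.4** The entire example is obtained from a $C^\infty$ example by approximation. We use Gaussian smoothing of a locally finite sum, a method which goes back to Whitney [12] and, in Banach spaces, to Kurzweil [7]. The additional difficulty is that the error in the second derivative must be dominated by the degenerate form $H_x$.

Put $\rho(x):=1+\|x\|$ and, for $u\in C^2(\ell_2)$,
$$[u]:=\sup_{x\in\ell_2,\ h\ne0}\frac{|u''(x)[h,h]|}{\rho(x)^6H_x(h)} .$$
Fix a nondecreasing $\kappa\in C^\infty(\mathbb R)$ which equals $0$ on $(-\infty,4]$ and $1$ on $[5,\infty)$.

**Lemma 3.4** *Let $\theta\in C^\infty(\mathbb R)$ vanish on $(-\infty,11]$, and let $\varepsilon>0$. There is an entire function $\Theta:\ell_2\to\mathbb R$ with $[\Theta-\theta(\|\cdot\|^2)]\le\varepsilon$.*

**Proof.** Let $\Pi_n$ be the projection onto the first $n$ coordinates, with $\Pi_0=0$. For $n\geq1$ put
$$\pi_n(x):=\kappa(\|\Pi_nx\|^2)-\kappa(\|\Pi_{n-1}x\|^2).$$
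Write $\theta=\sum_{j\ge10}\theta_j$, with $\theta_j$ smooth and supported in $[j,j+2]$. Since $\sum_n\pi_n(x)=\kappa(\|x\|^2)$, we have
$$\theta(\|x\|^2)=\sum_{j,n}w_{j,n}(x),\qquad w_{j,n}(x):=\pi_n(x)\,\theta_j(\|x\|^2).\tag{3.4}$$
Choose $\varepsilon_{j,n}>0$ with sum $\varepsilon$. In the first three steps, $j$ and $n$ are fixed.

*Step 1: auxiliary functions.* For $N\ge1$ define
$$a_m(x):=\|\Pi_n(x-u^m)\|^2,\qquad U_n(x):=\sum_{m\ge n}x_m^2a_m(x),\qquad S_N(x):=\sum_mx_m^2\big(1-e^{-Na_m(x)}\big).$$
The four functions $\|\Pi_{n-1}x\|^2$, $\|\Pi_nx\|^2$, $S_N$ and $U_n$ are entire of bounded type. We claim that each of them, denoted by $W$, satisfies
$$|W'(x)[h]|^2+|W''(x)[h,h]|\le C\rho(x)^6H_x(h),\tag{3.5}$$
where $C$ may depend on $n$ and $N$.

For the first two, this follows from $\|\Pi_nh\|^2\le4^nQ(h)$. The other two are sums of terms $x_m^2\psi(a_m)$, where $0\le\psi(t)\le Ct$ and $|\psi'|,|\psi''|\le C$ on $[0,\infty)$. We have
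$$a_m\le\min\{\rho^2,4^n\delta_m\},\qquad |a_m'[h]|\le2\sqrt{a_m}\,\|\Pi_nh\|,\qquad a_m''[h,h]=2\|\Pi_nh\|^2 .$$
The Cauchy–Schwarz inequality therefore gives
$$|W'[h]|\le\sum_m\big(2|x_mh_m|\psi(a_m)+Cx_m^2|a_m'[h]|\big)\le C\rho^3H_x(h)^{1/2}$$
and
$$|W''[h,h]|\le C\sum_m\Big(h_m^2a_m+|x_mh_m|\,|a_m'[h]|+x_m^2\big(a_m'[h]^2+a_m''[h,h]\big)\Big)\le C\rho^4H_x(h).$$
This proves (3.5).

*Step 2: removing the norm.* Put $w:=\pi_n\,\theta_j(S_N)$. Wherever $\pi_n(x)\ne0$, we have $\|\Pi_nx\|\ge2$ and $\|\Pi_{n-1}x\|^2\le5$. The first inequality implies $a_m(x)\ge1$ for all $m$, and hence $\frac12\|x\|^2\le S_N(x)\le\|x\|^2$. So both $w$ and $w_{j,n}$ are supported in the bounded set
$$A:=\{x\mid\|\Pi_nx\|\ge2,\ \ \|\Pi_{n-1}x\|^2\le5,\ \ j\le\|x\|^2\le2j+4\}.$$
On $A$ we have
$$H_x(h)\ge4^{-n}\|h\|^2,\qquad U_n(x)\ge\|x\|^2-5\ge j/2.\tag{3.6}$$
As $N\to\infty$, the difference $\|x\|^2-S_N(x)=\sum x_m^2e^{-Na_m(x)}$ and its first two derivatives tend to zero uniformly on $A$. By the first inequality in (3.6), we can fix $N$ so that $[w-w_{j,n}]\le\varepsilon_{j,n}/3$.

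*Step 3: smoothing.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Set
$$\Phi(s_1,s_2,s_3):=(\kappa(s_2)-\kappa(s_1))\,\theta_j(s_3).$$
By the second inequality in (3.6),
$$w(x)=\Phi\big(\|\Pi_{n-1}x\|^2,\|\Pi_nx\|^2,S_N(x)\big)\,\chi\big(U_n(x)/j\big).\tag{3.7}$$

All derivatives of $\Phi$ and $\chi$ are bounded. Their convolutions with centered Gaussians are entire and converge to them, uniformly on the real space together with two derivatives, as the variance tends to zero. By (3.5) and the chain rule, replacing $\Phi$ or $\chi$ in (3.7) by such a convolution makes an arbitrarily small change in the seminorm $[\cdot]$.

Replace $\Phi$ first, with error at most $\varepsilon_{j,n}/3$. The new first factor in (3.7) is entire of bounded type. Then replace $\chi$ by
$$\chi_M(\zeta):=\sqrt{M/\pi}\int\chi(s)e^{-M(s-\zeta)^2}\,ds .$$
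For complex $\zeta$ with $|\zeta|\le1/10$,
$$|\chi_M(\zeta)|\le\sqrt{M/\pi}\int_{1/4}^\infty e^{-M((s-1/10)^2-1/100)}\,ds\longrightarrow0\qquad(M\to\infty).$$
For large $M$ we thus obtain an entire function $G_{j,n}$ such that $[G_{j,n}-w_{j,n}]\le\varepsilon_{j,n}$ and, for complex $z$,
$$|G_{j,n}(z)|\le\varepsilon_{j,n}\quad\text{whenever}\quad\|z\|\le j+n\ \text{ and }\ |U_n(z)|\le j/10.\tag{3.8}$$

*Step 4: summation.* For complex $z$,
$$|U_n(z)|\le(1+\|z\|)^2\,\|z-\Pi_{n-1}z\|^2 .$$
On a sufficiently small ball about any given point, the right side is bounded independently of $n$, and it is at most $1$ for all large $n$. Since $j\ge10$, the two conditions in (3.8) hold on that ball for all but finitely many pairs $(j,n)$.

Consequently $\Theta:=\sum G_{j,n}$ converges locally uniformly on the complexification, and is entire. By (3.6), the same observation shows that the sum (3.4) is locally finite. Both series may be differentiated term by term, and so $[\Theta-\theta(\|\cdot\|^2)]\le\sum\varepsilon_{j,n}=\varepsilon$. ∎

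**3.5** We can now construct the second function.

**Proof of Theorem 3.1(ii).** Let $\theta(0)=0$ and $\theta'(s)=s^4\kappa(s-7)$. This function is convex, nondecreasing and zero on $(-\infty,11]$. Put
$$g_0:=T+100Q+\theta(\|\cdot\|^2).$$
By (3.1),
$$g_0''(x)[h,h]\ge\begin{cases}H_x(h),&\|x\|^2\le12,\\ \|x\|^8\|h\|^2,&\|x\|^2\ge12.\end{cases}\tag{3.9}$$
Since $H_x(h)\le\rho(x)^2\|h\|^2$, there is $\varepsilon>0$ such that $g_0''(x)[h,h]\ge2\varepsilon\rho(x)^6H_x(h)$ everywhere. Take $\Theta$ from Lemma 3.4 and set
$$g_2:=T+100Q+\Theta .$$
This function is entire and, as quadratic forms,
$$\tfrac12g_0''\le g_2''\le\tfrac32g_0''.\tag{3.10}$$
Thus Lemma 3.2(iii) applies, and $\nabla g_2$ is Lipschitz on bounded sets. Integrating (3.9) and (3.10) along rays from the origin gives $g_2(x)/\|x\|\to\infty$, so $g_2$ is a reduced Bregman function.

Finally, $\theta(\|\cdot\|^2)$ vanishes on the unit ball. By Lemma 3.2(ii), $g_0$ satisfies (3.2) at every $y\in F$. Since (3.10) implies $D_{g_2}\le\frac32D_{g_0}$, we get $F\subseteq Z(g_2)$. Hence $Z(g_2)=F$. ∎

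## 4. Restrictions and further examples

**4.1** The exceptional set of an analytic function cannot have arbitrarily small holes near a given point.

**Theorem 4.1** *Let $g$ be an analytic reduced Bregman function on a Banach space $X\neq\{0\}$. Then $Z(g)$ is closed. Moreover, for every $y_0\in X$ there is $R>0$ such that each $x\notin Z(g)$ with $\|x-y_0\|<R$ is the midpoint of a segment of length $R/2$ disjoint from $Z(g)$.*

**Proof.** Choose $R$ so that $g$ has a bounded holomorphic extension to the complex ball of radius $5R$ about $y_0$. For $\|y-y_0\|<2R$ and $\|h\|=1$, the functions $\zeta\mapsto D_g(y+\zeta h,y)$ are holomorphic and uniformly bounded on $|\zeta|<3R$.

If such a point $y$ lies in $Z(g)$, there are unit vectors $h^k$ for which these functions tend to zero on a real interval. By Vitali's theorem they tend to zero on the whole disc. In particular,
$$D_g(y\pm2Rh^k,y)\to0.\tag{4.1}$$
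Near $y_0$, therefore, $Z(g)$ is the zero set of $\nu_g(\cdot,R)$. This function is Lipschitz there by Cauchy's estimates, so $Z(g)$ is closed.

Now let $x$ be as in the statement, and put
$$G:=D_g(\cdot,x),\qquad\Delta(h):=G(x+Rh)+G(x-Rh),\qquad\eta:=\inf_{\|h\|=1}\Delta(h).$$
Then $\eta>0$. Choose a unit vector $h$ with $\Delta(h)<2\eta$. Suppose that $y=x+sh\in Z(g)$ with $|s|\le R/4$. Changing the sign of $h$ if necessary, we may assume $s>0$. With $\lambda:=R/(R+s)\ge\frac12$ and $h^k$ as in (4.1),
$$x\pm2\lambda Rh^k=\lambda(y\pm2Rh^k)+(1-\lambda)(x-Rh).$$
By (4.1), $G(y+2Rh^k)+G(y-2Rh^k)\to2G(y)$. Since $G$ is convex and nondecreasing along rays from $x$,
$$\eta\le\limsup_k\Delta(h^k)\le2\lambda G(y)+2(1-\lambda)G(x-Rh)\le\frac{2s}R\,\Delta(h)<\eta .$$
This contradiction completes the proof. ∎

For example, remove from the closed unit ball of $\ell_2$ the open balls with centers $2^{-k}e_1$ and radii $2^{-k-2}$, $k\ge1$. The remaining set is closed and bounded, and it contains the boundary spheres of the removed balls. By Theorem 4.1 with $y_0=0$, it is not the exceptional set of any analytic reduced Bregman function. So Theorem 3.1 does not extend to all closed bounded sets.

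Nor can the exceptional set of a reduced Bregman function be all of $\ell_2$. The convex function $D_g(\cdot,0)$ has bounded level sets and so grows at least linearly. By Stegall's variational principle [9, Chapter 5], some linear perturbation of such a function has a minimizer $y$ to which every minimizing sequence converges. Then $y\notin Z(g)$.

**4.2** If one exceptional point is enough, a shorter construction works in other spaces too.

**Proposition 4.2** *If an infinite-dimensional separable Banach space carries an analytic reduced Bregman function, then it carries one whose exceptional set is nonempty.*

**Proof.** Let $g$ be the given function and put $u:=D_g(\cdot,0)-1$. Choose functionals $\xi_m$ of norm one which separate points, and set
$$Q(x):=\sum_m4^{-m}\langle\xi_m,x\rangle^2,\qquad w:=u+\sqrt{u^2+Q}.$$
Since $u(0)=-1$ and $Q>0$ elsewhere, $w$ is analytic. It is the supremum of the functions $(1+a)u+a'\sqrt Q$ over $a^2+a'^2\le1$, $a'\ge0$, so it is convex.

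We have $w\ge\max\{2u,0\}$, and $u$ grows at least linearly. Thus $w^2+Q$ is an analytic reduced Bregman function, with minimum value $0$ at the origin. Choose $t>0$ such that $u<0$ on the closed ball of radius $t$, and unit vectors $h^k$ annihilated by $\xi_1,\dots,\xi_k$. Then $w(th^k)^2\le Q(th^k)\to0$, so $0\in Z(w^2+Q)$. ∎

This also gives an analytic counterpart, on Hilbert space, of the norms in [5]. Take $X=\ell_2$, $u=\|x\|^2-1$ and $\xi_m=e_m$. The set $\{(x,s)\mid w(x)+s^2\le1\}$ is the unit ball of an equivalent norm on $\ell_2\oplus\mathbb R$. By the implicit function theorem, this norm is analytic away from the origin. The norms of $(\pm\frac12e_m,1)$ tend to $1$, while their midpoint $(0,1)$ has norm $1$. Hence the norm is not midpoint locally uniformly rotund.

**4.3** With one square root, even the full Censor–Lent list does not imply (B). On $\ell_2\oplus\ell_2$, with $Q$ as in 3.2, let
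$$g(u,v):=2\|u\|^2+\|v\|^2+\sqrt{(\|u\|^2-\|v\|^2-1)^2+Q(u)+Q(v)} .$$
The radicand is positive. Writing the square root as a supremum, as in Lemma 3.3, we see that at each point $g$ is touched from below by a function of the form
$$(2+a)\|u\|^2+(1-a)\|v\|^2+\text{affine}.$$
Here $a$ is the value at that point of $\|u\|^2-\|v\|^2-1$ divided by the square root. We have $a=-1$ at the origin and $|a|<1$ elsewhere, so this quadratic function is strongly convex. Thus $g$ is an analytic reduced Bregman function with $Z(g)=\emptyset$.

However, $g$ is even in $v$, and both $g(2e_m,e_m)$ and $g(2e_m,0)$ tend to $11$. Therefore $D_g((2e_m,e_m),(2e_m,0))\to0$, and (B) fails.

## 5. An application

Let $g$ be a reduced Bregman function on $\ell_2$ and let $C$ be nonempty, closed and convex. By Lemma 2.1(ii) and weak lower semicontinuity, $D_g(\cdot,y)$ attains its minimum on $C$. The unique minimizer $P_C^g(y)$ is the *Bregman projection* of $y$ onto $C$.

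**Theorem 5.1** *For such a function $g$, a point $y$ belongs to $Z(g)$ if and only if there is a bounded closed convex set $C$ containing $y$ for which $P^g_C$ is not norm continuous at $y$.*

**Proof.** Let $y\in C\setminus Z(g)$, with $C$ bounded, and let $y^k\to y$. Then $D_g(P_C^g(y^k),y^k)\le D_g(y,y^k)\to0$. Hence $P^g_C(y^k)\to y=P_C^g(y)$.

Now let $y\in Z(g)$. After a translation and the subtraction of an affine function, we may assume $y=0$ and $g\ge0=g(0)$. There are $t>0$ and vectors $h^i$ of norm $t$ with $g(2h^i)\to0$. They converge weakly to $0$, since $0$ is the only minimizer of $g$.

We construct inductively $y^k$ and $x^k$ such that, with $\xi^k:=\nabla g(y^k)$ and $\gamma_k:=\langle\xi^k,x^k\rangle$:

(a) $0<\|y^k\|\le1/k$, and $\langle\xi^k,x^j\rangle=0$ for $j<k$;

(b) $\gamma_k>0$, $\ g(x^k)\le\gamma_k/4$, and $t^2/2\le\|x^k\|^2\le2t^2$;

(c) $\langle\xi^j,x^k\rangle\le\gamma_j/4$ and $\langle x^j,x^k\rangle\ge-t^2/8$ for $j<k$.

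Let $L$ be the span of $x^1,\dots,x^{k-1}$ and choose $u\notin L$. For $\tau>0$, the minimizer of $g$ on $\tau u+L$ is nonzero, and the gradient there is orthogonal to $L$. Its value is at most $g(\tau u)$. Since $L+\mathbb Ru$ is finite-dimensional, the minimizer tends to $0$ with $\tau$. This gives $y^k$ satisfying (a), and $\xi^k\ne0$.

Next put $x^k=h^i+\varepsilon\xi^k$. As $i\to\infty$, we have $\gamma_k\to\varepsilon\|\xi^k\|^2$ and $\limsup g(x^k)\le\frac12g(2\varepsilon\xi^k)=o(\varepsilon)$. Choosing first $\varepsilon>0$ small and then $i$ large gives (b) and (c).

Let $C$ be the closed convex hull of $\{0,x^1,x^2,\dots\}$. By (a)–(c), the affine inequality
$$\langle x^k,x\rangle\ge\frac{t^2}{2\gamma_k}\langle\xi^k,x\rangle-\frac{t^2}4\tag{5.1}$$
holds at $0$ and at each $x^j$, hence on $C$. The point $z^k:=P_C^g(y^k)$ maximizes $\langle\xi^k,\cdot\rangle-g$ on $C$, so $\langle\xi^k,z^k\rangle\ge\gamma_k-g(x^k)\ge3\gamma_k/4$. Now (5.1) gives $\langle x^k,z^k\rangle\ge t^2/8$, and therefore $\|z^k\|\ge t/12$. But $y^k\to0$ and $P_C^g(0)=0$. ∎

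Combining Theorems 3.1 and 5.1, we obtain a single entire reduced Bregman function on $\ell_2$ for which every point of the closed unit ball is a point of discontinuity of the Bregman projection onto some bounded closed convex set containing that point.
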